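# Resets Do Not Compound: A Short Proof of the Sample-Complexity Bound for SNNs on Long Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) read a sequence token by token, so it is natural to ask how many training samples they need as sequences lengthen. For non-leaky integrate-and-fire (nLIF) networks of fixed structure, Fishell and Honnuraiah give the bound $O(DS^2\log L_{\rm global})$. Here $D$ is the token dimension, $S$ is the sequence length and $L_{\rm global}$ is the single-token Lipschitz constant. We give a short proof whose only outside ingredient is Hoeffding's inequality. The idea is that a neuron whose weights are slightly lowered can make up the loss by waiting slightly longer. One induction over layers then controls every spike, with no derivatives, no decomposition into causal pieces and no recursion over tokens. The resulting bound is at most linear in $S$, and it is logarithmic in $S$ when the threshold margin holds at every spike.

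## Introduction

Biological neurons communicate through brief, sparse events, and SNNs imitate them in the hope of saving energy. Whether they can serve as language models depends partly on the statistical cost of a long context. For norm-bounded self-attention, this cost is logarithmic in the sequence length [1]. Early capacity results for spiking neurons concerned the VC dimension [2], and recent work studies the Rademacher complexity of leaky models [3].

Fishell and Honnuraiah [4] address sequence length for excitatory nLIF networks. Their main result, Theorem 2.3 of [4], bounds the sample complexity of a fixed network structure by

$$M=O\big(DS^2\log L_{\rm global}\big).$$

Their argument begins with the derivative estimates of Dold and Petersen [5]. These hold on a *causal piece*, a region of inputs and weights on which the same spikes cause the output. The estimates are extended to a global constant, multiplied over layers, and multiplied again over tokens. The resulting constant $L_{\rm global}^S$ is then inserted into a covering estimate.

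We replace these Lipschitz estimates by one comparison inequality. Several of our ingredients are known. The $k$-th spike of a perfect integrator occurs when its accumulated input reaches $k$ times the threshold; see, for example, [6]. Dold and Petersen [7] use this kind of identity to unfold a multi-spike network into a larger single-spike network, and they note that single-spike generalization bounds can then be transferred. Neuman, Dold and Petersen [8] obtain covering numbers from stability in the weights for positive single-spike networks with linear responses, and our covering step follows the same standard plan. The principle that monotone maps commuting with translations are nonexpansive is due to Crandall and Tartar [9].

Our contribution is the exchange of a weight error for a waiting time in Theorem 2.1, together with the observation that a spike's time bounds its margin from below. The route through unfolding still needs a single-spike Lipschitz theorem that is valid across causal pieces. The comparison needs no such theorem, because it never asks whether two networks have the same causal sets.

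## Results

## 1 The Non-Leaky Integrate-&-Fire Model

Fix a threshold $\vartheta>0$ and a synaptic time constant $\tau>0$. Put

$$\kappa(u)=1-e^{-u/\tau}\quad(u\ge0),\qquad \kappa(u)=0\quad(u<0).$$

A neuron that receives spikes $p$ at times $t_p\ge 0$, through weights $w_p\ge0$, has accumulated input

$$U(t)=\sum_p w_p\,\kappa(t-t_p).$$

This is the integral of the synaptic current in Definition 2 of [4]. The membrane potential starts at $0$ and rises with $U$. When it reaches $\vartheta$, the neuron fires and the potential is instantly reset to $0$. Thus the potential equals $U$ minus $\vartheta$ for each spike fired so far. Since $U$ is continuous and nondecreasing,

$$\text{the $k$-th spike occurs by time } t\iff U(t)\ge k\vartheta. \tag{1}$$

Suppose the $k$-th spike occurs at time $t$, so that $U(t)=k\vartheta$. Its **causal set** is $C=\{p:t_p\le t\}$. Its **margin** is the surplus weight in that set,

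$$\sigma=\sum_{p\in C}w_p-k\vartheta=\sum_{p\in C}w_p\,e^{-(t-t_p)/\tau}\ \ge\ \vartheta e^{-t/\tau}. \tag{2}$$

The inequality uses $t_p\ge0$ and $\sum_{p\in C}w_p\ge\vartheta$. After a further time $h\ge0$, the spikes in $C$ have contributed

$$\sum_{p\in C}w_p\,\kappa(t+h-t_p)=\sum_{p\in C}w_p-\sigma e^{-h/\tau}=k\vartheta+\sigma\kappa(h). \tag{3}$$

## 2 Sample Complexity of nLIF Networks

### 2.1 Setting and Assumptions

**Networks.** We consider feedforward networks with $D$ input neurons, followed by $L$ layers of fixed widths at most $N$. There are $P\le LN^2D$ weights. The weight vector $w$ ranges over a set $\mathcal W\subset[0,\infty)^P$, and $\bar W=\sup_{w\in\mathcal W}\|w\|_\infty$.

**Inputs and outputs.** As in [4], a fixed encoder turns token $s\in\{1,\dots,S\}$ into one spike per input neuron, at a time in $(s-1)\Delta t+[0,T]$. We observe the network up to a time $H\in(0,\infty]$, where $H=\infty$ means that all spikes are observed. Let $t_{i,k}$ be the time of the $k$-th spike of neuron $i$ if that spike occurs before $H$, and let $t_{i,k}=H$ otherwise. We use the convention $|\infty-\infty|=0$.

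A fixed decoder, $\lambda$-Lipschitz for the supremum distance, maps the output layer's times $(t_{i,k})$ to a prediction $f_w(x)$ in a normed space. Write $\mathcal F=\{f_w:w\in\mathcal W\}$. Let $\mathcal N(\gamma,\mathcal F)$ be the least size of a subset of $\mathcal F$ that approximates every member within $\gamma$, uniformly over input sequences $x$.

**Learning.** The loss takes values in $[0,1]$ and is $1$-Lipschitz in the prediction. For $\varepsilon,\beta\in(0,1)$, the sample complexity $M$ is the least number of independent samples from which some learner achieves risk within $\varepsilon$ of the best in $\mathcal F$. It must do so with probability at least $1-\beta$, for every data distribution.

**Assumption 2.1.** *There is $\delta>0$ such that, for every $w\in\mathcal W$, a single token makes every neuron fire exactly once, with margin at least $\delta$.*

This is the single-token setting in which [4] defines $L_{\rm global}$. That paper only asks each neuron to fire on some example. This is equivalent, since by (1) total spike counts do not depend on the timing of the inputs.

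Under Assumption 2.1, the incoming weights of each neuron satisfy

$$\vartheta+\delta\le\sum_jw_{ij}\le2\vartheta. \tag{4}$$

The lower bound comes from the margin, and the upper bound from the absence of a second spike. In particular, $\delta\le\vartheta$.

Let $c_\ell(w)$ be the size of the largest causal set in layer $\ell$, over all single-token spike patterns. The constant of [4] is

$$\Lambda:=L_{\rm global}=\sup_{w\in\mathcal W}\ \prod_{\ell=1}^L c_\ell(w)\,\frac{\max(\|w\|_\infty,\tau)}{\delta}.$$

We use $\Lambda$ only as a number. Each factor is at least $1+\vartheta/\delta\ge2$, because a causal set has total weight at least $\vartheta+\delta$. Also $c_1(w)=D$, because simultaneous inputs are all causal. Hence

$$\Lambda\ge(1+\vartheta/\delta)^L\ge 2,\qquad \Lambda\ge D\bar W/\delta. \tag{5}$$

### 2.2 nLIF Covering Number

Let $n$ be an upper bound on the number of spikes that a neuron receives. Let $\mu\ge0$ be a lower bound on the margin of the spikes fired before time $H$ in layers $1,\dots,L$. Both bounds are taken over all $w\in\mathcal W$ and all inputs.

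**Theorem 2.1 (Global Comparison Bound).** *Let $a,h\ge0$, and let $w,w'\in\mathcal W$ satisfy $\|w-w'\|_\infty\le\mu\kappa(h)/n$. Run the two networks on inputs whose corresponding spike times differ by at most $a$. Then, for every neuron $i$ in layer $\ell$ and every $k$,*

$$|t_{i,k}-t'_{i,k}|\le a+\ell h.$$

*Proof.* We use induction on $\ell$. The case $\ell=0$ is the hypothesis. For $\ell\ge1$, put $t=t_{i,k}$ and $t^*=t+a+\ell h$. By symmetry it suffices to show $t'_{i,k}\le t^*$, which is trivial if $t^*\ge H$.

Otherwise $t<H$ is an actual spike, with causal set $C$. By induction, each $p\in C$ also occurs in the second network, at a time $t'_p\le t_p+a+(\ell-1)h<H$. Thus $t^*-t'_p\ge t+h-t_p$. All other incoming spikes contribute nonnegatively, so (3) and $0\le\kappa\le 1$ give

$$U'(t^*)\ \ge\ \sum_{p\in C}w'_p\,\kappa(t+h-t_p)\ \ge\ k\vartheta+\mu\kappa(h)-n\|w-w'\|_\infty\ \ge\ k\vartheta .$$

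By (1), $t'_{i,k}\le t^*$. □

**Theorem 2.2 (Covering Number).** *If $\mu>0$, then for every $\gamma>0$,*

$$\log\mathcal N(\gamma,\mathcal F)\le P\log\Big(1+\frac{n\bar W}{\mu}\Big(1+\frac{\tau L\lambda}{\gamma}\Big)\Big).$$

*Moreover,*

$$M\le\Big\lceil\frac8{\varepsilon^2}\log\frac{2\,\mathcal N(\varepsilon/2,\mathcal F)}{\beta}\Big\rceil .$$

*Proof.* Put $h=\gamma/(L\lambda)$ and $\eta=\mu\kappa(h)/n$. Divide $[0,\bar W]^P$ into $\lceil\bar W/\eta\rceil^P$ cubes of side at most $\eta$. Choose a point of $\mathcal W$ in each cube that contains one. By Theorem 2.1 with $a=0$, these networks approximate $\mathcal F$ within $\lambda Lh=\gamma$. The inequality $e^{h/\tau}\ge1+h/\tau$ gives $1/\kappa(h)\le1+\tau/h$, and the first bound follows.

For the second, minimize the empirical risk over a smallest $\varepsilon/2$-cover. By Hoeffding's inequality [10], the mean of $m$ independent $[0,1]$-valued variables deviates from its expectation by more than $\varepsilon/4$ with probability at most $2e^{-m\varepsilon^2/8}$. With the stated number of samples, a union bound shows that all empirical risks in the cover are accurate to $\varepsilon/4$, with probability at least $1-\beta$. The minimizer then has excess risk at most $2(\varepsilon/4)+\varepsilon/2=\varepsilon$. □

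### 2.3 Dependence on Sequence Length

Three conditions on sequences appear in [4]. The margin is required on every causal piece (Assumption 2.1 there), the output is read in a time window (App. A.1.2), and each token triggers at most one spike per neuron (Section 2.3). The margin is not spelled out for a neuron's later spikes, so we do not rely on one reading of it. Any one of the following three conditions suffices.

**Theorem 2.3 (Sample Complexity).** *Under Assumption 2.1:*

1. *If every spike on a sequence has margin at least $\delta$, then $M=O\big(D(\log S+\log\Lambda)\big)$.*
2. *If the window satisfies $H\le cS$ for a fixed $c$, then $M=O\big(D(S+\log\Lambda)\big)$.*
3. *If no neuron fires more than $S$ times, then $M=O\big(D(S+\log\Lambda)\big)$.*

*In particular, in each case*

$$M=O\big(DS^2\log L_{\rm global}\big).$$

*The implied constants depend only on the structure $L,N$, the fixed constants $\tau,T,\Delta t,\lambda,c$, and $\varepsilon,\beta$.*

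*Proof.* By (1) and (4), if each predecessor of a neuron fires at most $K$ times, then the neuron fires at most $2K$ times. So we may take $n=2^LNDS$. If $\mu=\delta e^{-b}$ is a valid margin bound for some $b\ge0$, then (5) gives $n\bar W/\mu\le2^LNS\Lambda e^b$. Theorem 2.2 then yields

$$M=O\left(\frac{D\big(b+\log(S\Lambda/\varepsilon)\big)+\log(1/\beta)}{\varepsilon^2}\right).$$

It remains to choose $b$.

In case 1, take $b=0$.

In case 2, (2) and $\delta\le\vartheta$ allow $b=H/\tau=O(S)$.

In case 3, put $t_0=T+(S-1)\Delta t$ and $r=\tau\log(1+\vartheta/\delta)$. Every neuron in layer $\ell$ has fired $S$ times by time $t_0+\ell r$. This holds for the inputs, and it passes to the next layer because (4) gives

$$U(t_0+\ell r)\ge S(\vartheta+\delta)\kappa(r)=S\vartheta .$$

There are no further spikes, so by (5) all spikes occur by time $t_0+Lr\le t_0+\tau\log\Lambda$. Now (2) allows $b=t_0/\tau+\log\Lambda=O(S+\log\Lambda)$.

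The final bound follows because $S\ge1$ and $\Lambda\ge2$. □

## 3 Implications for Excitatory Circuits

**Sensitivity does not compound over tokens.** Take $w=w'$ and $h=\mu=0$ in Theorem 2.1. The map from input spike times to output spike times is then $1$-Lipschitz, for every depth and sequence length. This improves the input constants $L_{\rm global}$ and $O(L_{\rm global}^S)$ in Theorems 2.1 and 2.2 of [4].

For the weights, suppose $\mu>0$ and $\eta=\|w-w'\|_\infty\le\mu/(2n)$. Taking $h=-\tau\log(1-n\eta/\mu)\le 2\tau n\eta/\mu$ shows that the output times move by at most $a+2L\tau n\eta/\mu$. When every spike has margin at least $\delta$, the coefficient of $\eta$ is linear in $S$.

**A spike cap is not needed for linear scaling.** Lemma 3.4 of [4] reaches a linear bound by allowing each neuron only $O(1)$ spikes over the whole sequence, as a model of inhibition. Theorem 2.3 gives at most linear growth in purely excitatory networks with no such cap.

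## Discussion

The argument has no recursion over tokens because, by (1), the $k$-th spike of a neuron can be located without knowing when its earlier spikes occurred. Errors pass only from layer to layer, and they add. The sequence length enters only through the ratio $n/\mu$, inside a logarithm.

Theorem 2.3 of [4] is phrased as quadratic growth in the worst case. Its displayed conclusion is the upper bound that we have proved. A matching lower bound cannot hold, since for fixed $D$ and $\Lambda$ our bounds are at most linear in $S$.

Both [4] and this paper hold the network's structure fixed. This is necessary: App. A shows that the bound is false if its constant is required to be independent of the widths. For the same reason we cover the weight space, whereas the covering estimate in [4] counts the $DS$ input coordinates.

**Scope note.** Our proofs concern nLIF neurons with nonnegative weights and a fixed encoder and decoder. A transmission delay common to all synapses only translates each layer in time, so we set it to zero. For a reset value $\vartheta-\rho$ with $\rho>0$, replace $k\vartheta$ by $\vartheta+(k-1)\rho$, and replace $2\vartheta$ in (4) by $\vartheta+\rho$. Theorems 2.1 and 2.2 are unchanged. Cases 1 and 2 of Theorem 2.3 change only in their constants, as does case 3 when $\rho\le\vartheta$. We make no claim about leaky neurons or negative weights.

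## Conclusion

The sample-complexity bound for nLIF networks on sequences follows from a comparison of spike times, a grid on the weights and a union bound. The same argument lowers the dependence on sequence length from quadratic to linear, and to logarithmic under a margin at every spike. Whatever difficulty these networks have with long-range dependencies, it does not come from quadratic growth in sample complexity.

## A The Constant Must Depend on the Width

This example is not used in the proof of Theorem 2.3.

**Example A.1.** Take $S=L=1$, $\vartheta=\tau=1$, $T=2$, $H=\infty$ and $D\ge2$. Use one output neuron for each pair $A$ of input channels. Neuron $A$ has weight $w_A\in\{3/5,4/5\}$ from each of its two channels, and weight $1/(10D)$ from every other channel.

Such a neuron cannot fire until both of its own channels have fired, and its total weight is less than $2$. It therefore fires exactly once, with margin at least $1/5$. Assumption 2.1 holds with $\delta=1/10$, which gives $\Lambda=10D$. Cases 1 and 3 of Theorem 2.3 both apply.

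Let the decoder return $\frac12\min(2,t_{\rm first})$, where $t_{\rm first}$ is the earliest output spike. Let $x_A$ be the token whose channels in $A$ fire at time $0$ and whose other channels fire at time $2$. On $x_A$, neuron $A$ fires at time $\log\frac{2w_A}{2w_A-1}<2$, and every other neuron fires after time $2$. Hence

$$f_w(x_A)\in\Big\{\tfrac12\log6,\ \tfrac12\log\tfrac83\Big\}.$$

The value can be chosen independently for each $A$, and the two values differ by $\log\frac32>0.4$.

We finish with the standard no-free-lunch argument [11]. Use the absolute loss truncated at $1$, draw tokens uniformly from the $x_A$, and label them by a uniformly random network in the class. Given at most $\frac12\binom D2$ samples, a fresh token is unseen with probability at least $1/2$. On an unseen token, any prediction has expected loss greater than $0.2$. So every learner has expected risk greater than $0.1$.

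A learner meeting the guarantee with $\varepsilon=\beta=1/20$ would have expected risk at most $\varepsilon+\beta=0.1$. Therefore $M>\frac12\binom D2$, whereas $DS^2\log\Lambda=D\log(10D)$. The ratio is unbounded as $D$ and the width grow. □
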